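# STRATEGIC UNCERTAINTY AND SHARP BOUNDS ON LEARNING IN COORDINATION GAMES

Claude

*Autonomous unpublished manuscript*

This paper determines which outcomes learning can produce as strategic uncertainty fades, without specifying the learning rule or the distribution of the uncertainty. Players choose from an interval, payoffs are Lipschitz with marginal payoffs of bounded variation, and choices are perturbed by shocks with bounded conditional densities, which may be correlated and history-dependent. The shocks vanish, their dispersions have an infinite sum, and players' regret for small adjustments is negligible relative to that sum. Under these assumptions the possible long-run distributions of play, with periods weighted by dispersion, are characterized exactly. In supermodular games whose marginal payoffs vary continuously when all actions shift together, they are confined between two pure profiles. Both bounds are attained, and they can coincide even when there is a continuum of strict equilibria. In the minimum-effort game on a connected network, collapse to the lowest effort is forced if and only if the cost of effort exceeds the reciprocal of the network's fractional chromatic number.

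KEYWORDS: Equilibrium selection, strategic uncertainty, regret, supermodular games, networks.

## 1. INTRODUCTION

MANY ECONOMIC INTERACTIONS, from team production to bargaining, have a continuum of strict equilibria. Each is stable once it is expected, so a prediction must come from an account of how players arrive at one. Such accounts tend to give answers that depend on their own details, above all on the rule by which players adjust and the distribution of their errors. Bergin and Lipman (1996) showed how severe this dependence is for stochastic stability.

Crawford (1995) built an account of this kind to explain the experiments of Van Huyck, Battalio, and Beil (1990, 1991) ("VHBB"). In his model each choice is a linear function of past observations plus an idiosyncratic shock. The dispersion of the shocks, which he called strategic uncertainty, declines over time, and its accumulated effect determines where play settles. The model fits the experiments well. But it is confined to symmetric games with one summary statistic, and its predictions depend on parameters that must be estimated for each environment. This leaves a basic question open. How much of the influence of strategic uncertainty on equilibrium selection follows from the game alone?

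This paper answers the question for games with actions in an interval and Lipschitz payoffs whose marginal payoffs have bounded variation. I keep Crawford's decomposition of a choice into a systematic part and a shock, but specify neither. The shocks must have bounded conditional densities, and must vanish slowly enough that their dispersions have an infinite sum. The systematic part must not leave a gain, proportional to that sum, that a player could have had by shifting her choices slightly. Long-run outcomes are measured by time averages that weight each period by its dispersion.

The answer turns on a condition stronger than the first-order condition for Nash equilibrium. At a kink in payoffs, Nash equilibrium lets each player justify her action by her own conjecture about which side of the kink play will fall on. Dispersed play has only one distribution, which must justify all players' actions at once. I call a profile that passes this joint test a *dispersed equilibrium*. The results are as follows.

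*General games.* Proposition 3 characterizes the possible long-run distributions of play exactly. In particular, the possible limits of convergent play are the dispersed equilibria. If the dispersions are summable, by contrast, every pure Nash equilibrium can be maintained forever with bounded regret.

*Strategic complementarities.* Proposition 4 is the main result. Suppose the game is supermodular and its marginal payoffs vary continuously when all actions shift together. Then there are a least and a greatest dispersed equilibrium, every process in the class is confined between them in the long run, and each is the limit of some such process. Selection is therefore independent of the learning rule and the shocks exactly when the two coincide.

*Coordination outcomes.* In piecewise smooth order-statistic games, supermodular or not, the bounds are given by the sign of one explicit function (Proposition 5). In the minimum-effort game on a connected network of $n$ players with effort cost $c$, the highest effort is forced exactly when $c<1/n$. The lowest is forced exactly when $c>1/\chi_f$, where $\chi_f$ is the fractional chromatic number (Proposition 6). In a divide-the-dollar game in which excess demands create a sufficiently steep but continuous risk of breakdown, the Nash bargaining solution is forced (Proposition 7).

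Section 2 gives the idea in an example and discusses earlier work. Section 3 sets out the model. Sections 4 and 5 treat general and supermodular games, Section 6 derives the applications, and Section 7 concludes.

## 2. THE MINIMUM GAME AND EARLIER ANALYSES

Let $n$ players choose efforts in $[0,1]$, with payoffs $\min_k x_k-cx_i$ and $0<c<1$. Every common effort is a strict equilibrium. If efforts are dispersed, however slightly, exactly one player is lowest. Her marginal payoff is $1-c$ and everyone else's is $-c$, so marginal payoffs sum to $1-nc$, whatever the distribution. If $nc>1$, someone has a reason to work less. The gain is of the order of the dispersion, so it matters in the long run when the dispersions have an infinite sum.

The threshold $nc=1$ is familiar. Monderer and Shapley (1996) observed that maximizing the game's potential fits VHBB's minimum experiments. Carlsson and Ganslandt (1998) obtained a selection from equilibrium with independent errors, in the spirit of Nash's (1953) and Carlsson's (1991) analyses of bargaining. Anderson, Goeree, and Holt (2001, 2004) and Yi (2003) studied logit equilibrium and noisy directional learning, and Andersson, Argenton, and Weibull (2014) proposed a related refinement. These analyses impose either equilibrium or a particular dynamic.

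Results that hold across learning rules have had little to say about such games. Milgrom and Roberts (1990) bound adaptive play in supermodular games by the extreme Nash equilibria, which here are the extreme efforts. Calibrated and no-regret learning lead to correlated equilibria (Foster and Vohra (1997), Hart and Mas-Colell (2000)), which include every common effort. Neyman's (1997) uniqueness theorem for concave potentials requires smoothness.

The analysis borrows three ideas. Regret against small deviations, and its minimization by gradient methods, are due to Cai, Daskalakis, Luo, Wei, and Zheng (2024) and Ahunbay (2024). Ahunbay also develops the duality with Lyapunov functions used in Proposition 2, which descends from Hart and Schmeidler (1989). Those papers treat smooth payoffs in their analysis of gradient methods, and with smooth payoffs every Nash equilibrium is dispersed. The convexification of marginal payoffs is Filippov's (1988). Finally, in games whose kinks occur at ties, dispersed equilibria are described by random rankings of the players. Such rankings are central to the analysis of binary-action games with incomplete information by Oyama and Takahashi (2020) and Morris, Oyama, and Takahashi (2023, 2024).

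## 3. A MODEL WITH UNSPECIFIED LEARNING RULES

There are $n\ge2$ players. Let $X=[0,1]^n$, let $\mathbf 1$ be the vector of ones, and let $|\cdot|$ be the maximum norm. The following assumption is maintained throughout.

**(P)** Each payoff function $u_i:\mathbb R^n\to\mathbb R$ is Lipschitz with constant $L$ and has a right derivative $v_i(x)$ in $x_i$. For every $x_{-i}$, the total variation of $v_i(\cdot,x_{-i})$ is at most $L$.

Write $v=(v_1,\dots,v_n)$. Payoffs that are specified only near $X$ are understood to be extended so as to satisfy (P).

In period $t=1,2,\dots$ player $i$ chooses a *target* $a_{it}\in[0,1]$, and her action is

$$x_{it}=a_{it}+\zeta_{it}.\tag{1}$$

There is a filtration $(\mathcal F_t)$ such that the vector $a_t$ is $\mathcal F_t$-measurable and $\zeta_t$ is $\mathcal F_{t+1}$-measurable. Write $E_t$ for expectation given $\mathcal F_t$. Strategic uncertainty is described by numbers $\sigma_t\in(0,1]$ and $\rho_t$.

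**(U)** Given $\mathcal F_t$ and the other players' current shocks, $\zeta_{it}$ has a density bounded by $1/\sigma_t$. Moreover, $E_t|\zeta_t|\le\rho_t$.

Thus no action can be predicted much more closely than $\sigma_t$. The shocks may be biased, correlated, and dependent on the history. Conditioning on one coordinate at a time shows that, given $\mathcal F_t$, the vector $\zeta_t$ has a joint density bounded by $\sigma_t^{-n}$.

Let $S_T=\sum_{t\le T}\sigma_t$, and let $\mu_T$ be the distribution that gives weight $\sigma_t/S_T$ to $a_t$ for $t\le T$. I use the following strong law repeatedly. If $S_T\to\infty$ and the $Y_t$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, then

$$\frac1{S_T}\sum_{t\le T}\sigma_t(Y_t-E_tY_t)\to0\quad\text{a.s.}\tag{2}$$

This follows from martingale convergence and Kronecker's lemma, since $\sum_t(\sigma_t/S_t)^2\le\sum_t\sigma_t/S_t^2<\infty$. Applied to $\min\{|\zeta_t|,1\}$, it shows that actions and targets have the same limiting distributions when $\rho_t\to0$.

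Call $\varphi\in C^1[0,1]$ *inward* if $\varphi(0)\ge0\ge\varphi(1)$. For small $\varepsilon>0$, the map $z\mapsto z+\varepsilon\sigma_t\varphi(z)$ sends $[0,1]$ into itself. Applying it to her target, with shocks and others' actions held fixed, would have given player $i$ the gain

$$g_{it}(\varepsilon\varphi)=u_i\big(x_{it}+\varepsilon\sigma_t\varphi(a_{it}),\,x_{-it}\big)-u_i(x_t).$$

The only assumption on learning is that these gains do not accumulate in proportion to $S_T$.

**(R)** For every $i$ and every inward $\varphi$, almost surely,
$$\limsup_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \frac1{\varepsilon S_T}\sum_{t\le T}g_{it}(\varepsilon\varphi)\le0 .$$

The inner limit superior is continuous in $\varepsilon>0$, so only countably many null sets are involved. Call a process *regular* if it satisfies (U) and (R), with $\rho_t\to0$ and $S_T\to\infty$.

LEMMA 1: *Under* (U), *with $\|\varphi\|$ the supremum norm,*

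$$\left|\frac{E_t\,g_{it}(\varepsilon\varphi)}{\varepsilon\sigma_t}-\varphi(a_{it})E_tv_i(x_t)\right|\le\varepsilon L\|\varphi\|^2.\tag{3}$$

*Hence, if $S_T\to\infty$, condition* (R) *holds if and only if for every $i$ and inward $\varphi$,*

$$\limsup_{T\to\infty}\frac1{S_T}\sum_{t\le T}\sigma_t\varphi(a_{it})v_i(x_t)\le0\quad\text{a.s.}\tag{4}$$

PROOF: Let $s=\varepsilon\sigma_t\varphi(a_{it})$. Then
$$g_{it}-sv_i(x_t)=\int_0^s\big[v_i(x_{it}+z,x_{-it})-v_i(x_t)\big]\,dz .$$
A function $f$ of total variation at most $L$ satisfies $\int|f(y+z)-f(y)|\,dy\le L|z|$. Given $\mathcal F_t$ and $x_{-it}$, the integrand therefore has expected absolute value at most $L|z|/\sigma_t$. Integrating gives (3), and (2) then gives the equivalence. *Q.E.D.*

A player can meet this requirement without knowing $\sigma_t$ or anything about the others' rules.

PROPOSITION 1: *Assume* (U), *with $\sigma_t$ nonincreasing and $S_T\to\infty$. Let $0<\beta<1$, and let $a_{i,t+1}$ be the point of $[0,1]$ nearest to $a_{it}+t^{-\beta}v_i(x_t)$. Then* (R) *holds for player $i$, whatever the other players do.*

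PROOF: Let $\Psi'=\varphi$, with $-C\le\Psi\le0$, and write $\Psi_t=\Psi(a_{it})$. The projection moves the target down only when the new target is 1, where $\varphi\le0$, and up only when it is 0, where $\varphi\ge0$. Expanding $\Psi$ around $a_{i,t+1}$ therefore gives
$$\Psi_{t+1}-\Psi_t\ge t^{-\beta}\varphi(a_{it})v_i(x_t)-O(t^{-2\beta}).$$
Multiply by $q_t=\sigma_tt^\beta$, set $q_0=0$, and sum by parts:
$$\sum_{t\le T}\sigma_t\varphi(a_{it})v_i(x_t)\le C\sum_{t\le T}(q_t-q_{t-1})^++O\Big(\sum_{t\le T}\sigma_tt^{-\beta}\Big).$$
Since $(q_t-q_{t-1})^+\le\sigma_t(t^\beta-(t-1)^\beta)=o(\sigma_t)$, the right side is $o(S_T)$. This proves (4). *Q.E.D.*

In the minimum game this rule raises effort after a period in which the player was lowest, and reduces it otherwise.

## 4. ANALYSIS

For $r>0$, let $D_r(a)$ be the closure of the set of vectors $Ev(Z)$, where $Z$ ranges over random vectors that have a density and satisfy $|Z-a|<r$. Let
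$$D(a)=\bigcap_{r>0}D_r(a).$$
Thus $D(a)$ contains the vectors of expected marginal payoffs that a slight dispersion around $a$ can produce. These sets are nonempty, compact, and convex, and $D_r(a')\subset D_{r+|a-a'|}(a)$. Consequently,

$$a^k\to a,\quad r_k\to0,\quad w^k\in D_{r_k}(a^k),\quad w^k\to w\quad\Longrightarrow\quad w\in D(a).\tag{5}$$

In particular, $\Delta=\{(a,w):a\in X,\ w\in D(a)\}$ is compact.

A profile $a\in X$ is a *dispersed equilibrium* if there is a single $w\in D(a)$ such that $w_i\ge0$ whenever $a_i>0$ and $w_i\le0$ whenever $a_i<1$. One exists, by Kakutani's theorem applied on $X\times[-L,L]^n$ to the correspondence

$$(a,w)\mapsto\Big(\arg\max_{y\in X}w\cdot y\Big)\times D(a).\tag{6}$$

If payoffs are concave in own actions near $X$, every dispersed equilibrium is a Nash equilibrium. To see this, take expectations in $u_i(y,Z_{-i})-u_i(Z)\le(y-Z_i)v_i(Z)$ and pass to the limit.

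A probability measure $m$ on $\Delta$ is *balanced* if $\int\varphi(a_i)w_i\,dm\le0$ for every $i$ and inward $\varphi$. Let $\mathcal B$ be the set of marginals on $X$ of balanced measures. It is convex and weakly compact. Because $D(a)$ is convex, the point mass at $a$ belongs to $\mathcal B$ if and only if $a$ is a dispersed equilibrium.

The next result holds period by period and makes no assumption about learning.

PROPOSITION 2: *Let $h$ be continuous on $X$, let $h^*=\max_{\mu\in\mathcal B}\int h\,d\mu$, and let $\delta>0$. There are inward functions $\varphi_1,\dots,\varphi_n$ and constants $C,\varepsilon_0>0$, depending only on the game, $h$, and $\delta$, such that every process satisfying* (U) *obeys*

$$h(a_t)\le h^*+\delta+C\rho_t+\frac1{\varepsilon\sigma_t}\sum_iE_t\,g_{it}(\varepsilon\varphi_i)\tag{7}$$

*for all $t$ and all $\varepsilon\in(0,\varepsilon_0]$.*

PROOF: Consider $\int[h(a)-\sum_i\varphi_i(a_i)w_i]\,dm$ as a function of a probability measure $m$ on $\Delta$ and an $n$-tuple of inward functions. It is affine and continuous in each argument. The measures form a compact convex set, and the $n$-tuples form a convex cone. The infimum over the cone is $\int h\,dm$ if $m$ is balanced, and $-\infty$ otherwise. By Sion's (1958) minimax theorem, there are inward $\varphi_i$ such that

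$$\sum_i\varphi_i(a_i)w_i>h(a)-h^*-\delta/2\tag{8}$$

on $\Delta$. By (5) and compactness, there is an $r>0$ such that (8) holds for all $a\in X$ and $w\in D_r(a)$.

Given $\mathcal F_t$, the vector $x_t$ has a density, and $|\zeta_t|\ge r$ has probability at most $\rho_t/r$. Hence $E_tv(x_t)$ lies within $2L\rho_t/r$ of a point of $D_r(a_t)$. With $C=1+(2L/r)\sum_i\|\varphi_i\|$, this gives
$$\sum_i\varphi_i(a_{it})E_tv_i(x_t)\ge h(a_t)-h^*-\delta/2-C\rho_t .$$
Choose $\varepsilon_0$ so that the deviations are feasible and $\varepsilon_0L\sum_i\|\varphi_i\|^2\le\delta/2$. Then (3) yields (7). *Q.E.D.*

Inequality (7) also covers standard notions of rationality. Suppose no player can gain more than $R_T$ in expectation, over $T$ periods, by applying a fixed map to her targets. That is, $R_T$ bounds expected swap regret. If $\sigma_t$ is nonincreasing, then (U) holds up to period $T$ with $\sigma_T$ in place of $\sigma_t$, and so

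$$\frac1T\sum_{t\le T}Eh(a_t)\le h^*+\delta+\frac CT\sum_{t\le T}\rho_t+\frac{nR_T}{\varepsilon_0\sigma_TT}.\tag{9}$$

With small shocks of constant size, (9) applies to every rule with $R_T=o(T)$. Players who choose myopic best replies to correct beliefs, taking the shocks as given, have $R_T=0$.

PROPOSITION 3:

(a) *In every regular process, almost surely, every limit point of $\mu_T$ belongs to $\mathcal B$. In particular, almost surely, if the targets converge then their limit is a dispersed equilibrium.*

(b) *Let $\sigma_t\to0$ and $S_T\to\infty$. For every $\mu\in\mathcal B$ there is a regular process with these $\sigma_t$ in which $\mu_T\to\mu$ almost surely. If $\mu$ is a point mass, the targets can be taken to be constant.*

(c) *Let $\sum_t\sigma_t<\infty$. For every pure Nash equilibrium $a$ of the game on $X$, there is a process satisfying* (U), *with $\rho_t=\sigma_t$ and $a_t=a$ for all $t$, in which each player's total gain from any sequence of alternative targets is at most $2L\sum_t\sigma_t$.*

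PROOF: (a) Multiply (7) by $\sigma_t/S_T$ and sum. By (2), the conditional expectations can be replaced by realized gains. Let $T\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. By (R), $\limsup_T\int h\,d\mu_T\le h^*$ almost surely. This holds simultaneously for a countable dense set of functions $h$. A measure outside the compact convex set $\mathcal B$ is strictly separated from it by one of them, and so cannot be a limit point.

(b) Let $m$ be balanced with marginal $\mu$. Choose finitely supported probability measures $m_k\to m$, with supports inside that of $m$. For each atom $(a,w)$ of $m_k$, choose a vector $Z$ with a density such that $|Z-a|<1/k$ and $|Ev(Z)-w|<1/k$. Let $\xi$ be uniform on $[0,1]^n$ and independent of $Z$.

Translation is continuous in $L^1$ and $v$ is bounded, so $Ev(Z+\sigma\xi)\to Ev(Z)$ as $\sigma\to0$. We can therefore let $k(t)\to\infty$ so slowly that, for all large $t$, $|Ev(Z+\sigma_t\xi)-w|<2/k(t)$ at every atom of $m_{k(t)}$.

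In period $t$, draw $(a_t,w_t)$ from $m_{k(t)}$ independently of the past, and include it in $\mathcal F_t$. Then draw $x_t$ as the corresponding $Z+\sigma_t\xi$. Condition (U) holds with $\rho_t=1/k(t)+\sigma_t$. By the strong law, $\mu_T\to\mu$, and the average in (4) converges to $\int\varphi(a_i)w_i\,dm\le0$.

(c) Use independent shocks uniform on $[0,\sigma_t]$. They change each payoff by at most $L\sigma_t$, so no deviation gains more than $2L\sigma_t$ in period $t$. *Q.E.D.*

The construction in (b) uses correlated shocks. For an interior dispersed equilibrium this is inessential. One can take $Z$ itself as the target vector, leaving independent uniform shocks and targets that converge to $a$.

## 5. STRATEGIC COMPLEMENTARITIES

Proposition 3 allows play to wander, with different players' incentives met at different times and places. This section shows that under complementarities, wandering cannot support higher or lower actions than a single profile can. Assume that the following hold on an open box containing $X$.

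**(C)** Each $v_i(x)$ is nondecreasing in $x_{-i}$.

**(T)** $|v(x+s\mathbf 1)-v(x)|\le\omega(|s|)$, where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$.

Condition (C) is supermodularity. Condition (T) extends Crawford's assumption that the summary statistic satisfies $f(x+s\mathbf 1)=f(x)+s$. It holds whenever payoffs are continuously differentiable functions of the actions and of finitely many order statistics of arbitrary subsets of the players. Symmetry, concavity, and a potential are not required.

Call $a\in X$ a *subequilibrium* if some $w\in D(a)$ has $w_i\ge0$ whenever $a_i>0$. Call it a *superequilibrium* if some $w\in D(a)$ has $w_i\le0$ whenever $a_i<1$.

PROPOSITION 4: *Assume* (C) *and* (T). *There is a greatest subequilibrium $\bar a$ and a least superequilibrium $\underline a$. They are the greatest and least dispersed equilibria, and every $\mu\in\mathcal B$ is supported in $[\underline a,\bar a]$. Hence in every regular process*

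$$\frac1{S_T}\sum_{t\le T}\sigma_t\operatorname{dist}\big(a_t,[\underline a,\bar a]\big)\to0\quad\text{a.s.}\tag{10}$$

*For any $\sigma_t\to0$ with $S_T\to\infty$, there is a regular process with constant target $\bar a$, and one with constant target $\underline a$.*

The proof rests on a way of splicing together dispersions around different profiles. Pairs $(z,k)$ are compared lexicographically.

LEMMA 2: *Assume* (C) *and* (T). *Let $(a^k,w^k)\in\Delta$ for $k=1,\dots,M$. Assign an index $k(i)$ to each player, and put $a_i=a_i^{k(i)}$. There is a $w\in D(a)$ such that, for each $i$,*

(i) $w_i\ge w_i^{k(i)}$ *if* $(a_j^{k(j)},k(j))\ge(a_j^{k(i)},k(i))$ *for all $j$;*

(ii) $w_i\le w_i^{k(i)}$ *if* $(a_j^{k(j)},k(j))\le(a_j^{k(i)},k(i))$ *for all $j$.*

PROOF: Take $\eta>0$ so small that $M\eta$ is less than every positive difference $a_j^k-a_j^l$, and the vectors below lie in the box on which (C) and (T) hold. Choose independent vectors $Z^k$ with densities such that $|Z^k-a^k|<\eta/2$ and $|Ev(Z^k)-w^k|<\eta$. Put $Y^k=Z^k+k\eta\mathbf 1$. For each $j$, the numbers $Y_j^1,\dots,Y_j^M$ are ordered exactly as the pairs $(a_j^k,k)$ are.

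Define $Z_j=Y_j^{k(j)}$. The vector $Z$ consists of independent blocks, each with a density, so it has a density. Also $|Z-a|<(M+1)\eta$.

In case (i), $Z\ge Y^{k(i)}$, with equality in coordinate $i$. By (C) and then (T),
$$v_i(Z)\ge v_i(Y^{k(i)})\ge v_i(Z^{k(i)})-\omega(M\eta).$$
Thus $Ev_i(Z)\ge w_i^{k(i)}-\eta-\omega(M\eta)$. Case (ii) is symmetric. Let $\eta\to0$ along a sequence on which $Ev(Z)$ converges. By (5), the limit belongs to $D(a)$. *Q.E.D.*

One special case is used three times. Let $a$ be the coordinatewise maximum of the $a^k$, and let $k(i)$ be the largest index attaining the maximum in coordinate $i$. Then (i) applies to every player, so

$$\big(w_1^{k(1)},\dots,w_n^{k(n)}\big)\le w\quad\text{for some }w\in D(a^1\vee\dots\vee a^M).\tag{11}$$

PROOF OF PROPOSITION 4: *Step 1: There is a greatest subequilibrium.* The set of subequilibria contains $0$. It is closed by (5), and closed under coordinatewise maxima by (11). For each $i$ choose a subequilibrium with the largest $i$th coordinate. The coordinatewise maximum of these is the greatest subequilibrium $\bar a$.

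*Step 2: $\bar a$ is a superequilibrium.* Apply (6) with the box $[\bar a,\mathbf 1]$ in place of $X$. This gives $y\ge\bar a$ and $w^1\in D(y)$ such that $w_i^1\ge0$ when $y_i>\bar a_i$ and $w_i^1\le0$ when $y_i<1$. Let $w^2\in D(\bar a)$ show that $\bar a$ is a subequilibrium. Apply (11) with $a^1=y$ and $a^2=\bar a$. Here $k(i)=1$ if $y_i>\bar a_i$, and $k(i)=2$ otherwise. So $y$ is a subequilibrium, and therefore $y=\bar a$. The vector $w^1$ now shows that $\bar a$ is a superequilibrium.

*Step 3: A profile that is both a subequilibrium and a superequilibrium is a dispersed equilibrium.* Let $w^1,w^2\in D(a)$ establish the two properties, in that order. Suppose $D(a)$ does not meet the closed convex cone
$$Q=\{w:\ w_i\ge0\text{ if }a_i>0,\ \ w_i\le0\text{ if }a_i<1\}.$$
Then some vector $\lambda$ has $\lambda\cdot w>0$ on $D(a)$ and $\lambda\cdot w\le0$ on $Q$. The second inequality implies that $\lambda_i>0$ only if $a_i<1$, and $\lambda_i<0$ only if $a_i>0$.

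Apply Lemma 2 with $a^1=a^2=a$, taking $k(i)=2$ if $\lambda_i>0$ and $k(i)=1$ otherwise. The resulting $w\in D(a)$ has $w_i\le w_i^2\le0$ when $\lambda_i>0$, and $w_i\ge w_i^1\ge0$ when $\lambda_i<0$. Hence $\lambda\cdot w\le0$, a contradiction.

It follows that $\bar a$ is a dispersed equilibrium. It is the greatest, since every dispersed equilibrium is a subequilibrium.

*Step 4: Balanced measures are supported below $\bar a$.* Let $m$ be balanced, and let $\hat a_i$ be the top of the support of $a_i$ under $m$. It suffices to show that $\hat a$ is a subequilibrium.

If $\psi\ge0$ is $C^1$ and $\psi(0)=0$, then $-\psi$ is inward, so $\int\psi(a_i)w_i\,dm\ge0$. The conditional mean $\bar w_i(z)=E_m[w_i\mid a_i=z]$ is therefore nonnegative for almost every $z>0$, under the law of $a_i$.

Draw $(a^1,w^1),\dots,(a^M,w^M)$ independently from $m$. Let $A=a^1\vee\dots\vee a^M$, define $k(i)$ as in (11), and put $W_i=w_i^{k(i)}$. The index $k(i)$ depends only on $a_i^1,\dots,a_i^M$. Conditioning on these variables gives
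$$EW_i=E\,\bar w_i(A_i)\ge-L\Pr(A_i=0).$$
As $M\to\infty$, $A\to\hat a$ in probability. So any limit point $W^*$ of the vectors $EW$ satisfies $W_i^*\ge0$ whenever $\hat a_i>0$.

Fix $r>0$. On the event $|A-\hat a|<r/2$ we have $D(A)\subset D_r(\hat a)$. By (11), $W$ then lies in the closed convex set $D_r(\hat a)-\mathbb R^n_+$. Since $W$ is bounded and the probability of this event tends to one, $W^*$ lies in the same set. Letting $r\to0$ and using (5), we find $w\in D(\hat a)$ with $w\ge W^*$. Thus $\hat a$ is a subequilibrium, and $\hat a\le\bar a$.

*Step 5.* The function $x\mapsto-v(\mathbf 1-x)$ also satisfies (C) and (T). Applying Steps 1–4 to it gives the claims about $\underline a$. The last two assertions follow from Proposition 3(a) and (b). *Q.E.D.*

Taking $h$ to be the distance from $[\underline a,\bar a]$ gives $h^*=0$ in (7) and (9), so these are finite-horizon versions of (10). When payoffs are concave in own actions, $\underline a$ and $\bar a$ are Nash equilibria. The interval between them then lies within Milgrom and Roberts's bounds.

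## 6. COORDINATION OUTCOMES

The first applications have kinks only where two actions are equal. Say that a strict ranking of the players is *consistent* with $a$ if it puts $i$ above $k$ whenever $a_i>a_k$. Suppose that, on the open set of profiles with any given ranking, $v$ agrees with a continuous function on the closure of that set. Then

$$D(a)\text{ is the convex hull of the limits of }v\text{ at }a\text{ along rankings consistent with }a.\tag{12}$$

This is because ties have probability zero, only consistent rankings occur near $a$, and each of them occurs on open sets arbitrarily close to $a$.

### *Order-statistic games*

Let $u_i(x)=\pi(x_i,y)$, where $y$ is the $j$th smallest action. Assume that $\pi$ is continuous, and agrees with $C^2$ functions $\pi^-$ on $\{x_i\le y\}$ and $\pi^+$ on $\{x_i\ge y\}$. Write subscript 1 for the derivative in the first argument. On $[0,1]^2$, assume that $\pi_1^->0$ when $x_i<y$ and $\pi_1^+<0$ when $x_i>y$, so that players want to match $y$. Put $b(s)=\pi(s,s)$ and

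$$\Lambda(s)=(j-1)\,\pi_1^-(s,s)+b'(s)+(n-j)\,\pi_1^+(s,s).$$

Define
$$\bar s=\max\big(\{0\}\cup\{s\in[0,1]:\Lambda(s)\ge0\}\big),\qquad\underline s=\min\big(\{1\}\cup\{s\in[0,1]:\Lambda(s)\le0\}\big).$$
These games need not satisfy (C), because the player who determines a median changes with the others' actions. They therefore need a separate argument.

PROPOSITION 5: *In these games every $\mu\in\mathcal B$ is supported in $[\underline s,\bar s]^n$, and $\underline s\mathbf 1$ and $\bar s\mathbf 1$ are dispersed equilibria. Holding $\pi$ fixed, both bounds are nondecreasing in $j$ and nonincreasing in $n$.*

PROOF: Given a ranking, the marginal payoff is $\pi_1^-(x_i,y)$ for the $j-1$ lowest players, $b'(y)$ for the next, and $\pi_1^+(x_i,y)$ for the rest. Averaging over all rankings in (12) gives $(\Lambda(s)/n)\mathbf 1\in D(s\mathbf 1)$. By continuity of $\Lambda$, both $\underline s\mathbf 1$ and $\bar s\mathbf 1$ are dispersed equilibria. The comparative statics follow from $\pi_1^-(s,s)\ge0\ge\pi_1^+(s,s)$.

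For the upper bound, suppose $\bar s<1$ and fix $s\in(\bar s,1)$. Choose $\eta>0$ with $\Lambda<-n\eta$ on $[s,1]$, and let $\psi(z)=((z-s)^+)^2e^{Kz}$. I claim that for large $K$,

$$\sum_i\psi(a_i)w_i\le0\ \text{ on }\Delta,\quad\text{strictly if }\max_ia_i>s.\tag{13}$$

By (12), it suffices to consider the $w$ generated by one consistent ranking. Let $y$ be the $j$th smallest coordinate of $a$. If $y\le s$, only players with $a_i>s$ contribute, and each contributes a negative amount.

Now let $y>s$, and put $q_i=\psi(a_i)/\psi(y)$. Choose $\tau>0$ such that $|\pi_1^\pm(z,y)-\pi_1^\pm(y,y)|\le\eta$ whenever $z,y\in[0,1]$ and $|z-y|\le\tau$.

For a player above rank $j$, we have $q_i\ge e^{K(a_i-y)}\ge1$ and $w_i\le0$. If $a_i-y\le\tau$, then $q_iw_i\le\pi_1^+(y,y)+\eta$. Otherwise $w_i$ is bounded away from zero by compactness, and $q_i\ge e^{K\tau}$. The same inequality then holds for large $K$, uniformly in $a$.

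For a player below rank $j$, we have $q_i\le e^{-K(y-a_i)}\le1$ and $w_i\ge0$. If $y-a_i\le\tau$, then $q_iw_i\le\pi_1^-(y,y)+\eta$. Otherwise $q_iw_i\le Le^{-K\tau}\le\eta$ for large $K$, and the same inequality holds.

Summing gives $\sum_iq_iw_i\le\Lambda(y)+n\eta<0$, which proves (13).

Since $-\psi$ is inward, the sum in (13) has a nonnegative integral under any balanced measure. Such a measure therefore gives no mass to $\{\max_ia_i>s\}$. Let $s\downarrow\bar s$. Reflecting all actions gives the lower bound. *Q.E.D.*

Thus if $\Lambda$ changes sign once, strictly and from above, all regular processes select its zero. The comparative statics are counterparts of Crawford's Propositions 3 and 4 that do not depend on a learning rule.

In the continuous version of VHBB's minimum game, $j=1$ and $\pi^+=2y-x_i$ up to scale. The function $\pi^-$ plays no role and can be taken to be $x_i$. Then $\Lambda=2-n$. The lowest effort is forced in groups of three or more, while in pairs every common effort can persist.

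Their median treatments $\Gamma$ and $\Phi$ have $\pi=\alpha y-\kappa(x_i-y)^2$ up to a constant, so $\Lambda=\alpha$. In $\Phi$, where $\alpha=0$, every common effort can persist. In $\Gamma$, where $\alpha>0$, regular processes select the highest effort. The subjects in $\Gamma$ instead locked in at the initial median. They chose from a grid of seven efforts on which ties soon prevailed, so (U) does not describe their play.

### *Networks*

Let the players be the vertices of a connected undirected graph $G$. Let
$$u_i(x)=\min\{x_k:\ k=i\text{ or }k\text{ is adjacent to }i\}-cx_i,\qquad0<c<1 .$$
The pure Nash equilibria are the common efforts, whatever $G$ and $c$ are.

A set of vertices is *independent* if no two are adjacent. The *fractional chromatic number* $\chi_f$ is defined by letting $1/\chi_f$ be the largest $p$ such that some random independent set contains each vertex with probability at least $p$.

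PROPOSITION 6:

(a) *If $c<1/n$, then $\mu_T$ converges almost surely to the point mass at $\mathbf 1$ in every regular process.*

(b) *If $c>1/\chi_f$, then $\mu_T$ converges almost surely to the point mass at $0$ in every regular process.*

(c) *If $1/n\le c\le1/\chi_f$, there is a bounded random vector $\zeta$ with the following property. Let $\sigma_t\to0$ and $S_T\to\infty$, and let the shocks be independent copies of $\zeta$ scaled by $\sigma_t$. Then for every $s\in[0,1]$, the process with constant target $s\mathbf 1$ is regular, and each player's target is an exact best reply in every period.*

PROOF: The marginal payoff $v_i(x)$ equals $1-c$ if $x_i$ is strictly below all of $i$'s neighbors' actions, and $-c$ otherwise. So (C) and (T) hold, and payoffs are concave in own actions. The profiles $\underline a$ and $\bar a$ are therefore Nash equilibria, and hence common efforts.

The players who rank below all their neighbors form a nonempty independent set. Every nonempty independent set $I$ arises in this way: rank the players by their distance from $I$, breaking ties arbitrarily. By (12), $D(s\mathbf 1)$ consists of the vectors
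$$\big(\Pr(i\in I)-c\big)_{i=1}^n,$$
where $I$ is a random nonempty independent set.

It follows that $s\mathbf 1$ with $s>0$ is a subequilibrium if and only if $c\le1/\chi_f$. The probabilities $\Pr(i\in I)$ sum to at least one, and all equal $1/n$ for a uniformly chosen singleton. So $s\mathbf 1$ with $s<1$ is a superequilibrium if and only if $c\ge1/n$. Thus $\underline a=\mathbf 1$ in case (a) and $\bar a=0$ in case (b), and Proposition 4 proves both.

In case (c), Step 3 of the proof of Proposition 4 shows that $0\in D(\tfrac12\mathbf 1)$. There is therefore a random ranking in which each player is below all her neighbors with probability exactly $c$. Let $\zeta_i$ be $i$'s rank plus an independent uniform draw from $[0,1]$. Then (U) holds with $\rho_t=(n+1)\sigma_t$, and $Ev(s\mathbf 1+\sigma_t\zeta)=0$. This gives (4) by the strong law, and optimality of the targets by concavity. *Q.E.D.*

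For the purpose of forcing collapse, the effective size of a network is thus $\chi_f$. It equals $n$ for a complete graph and 2 for a bipartite graph, however large or dense. It exceeds 2 for every other connected graph. At VHBB's cost $c=1/2$, collapse is therefore forced exactly when the network contains an odd cycle.

The criterion cannot be read from players' neighborhoods. Erdős (1959) showed that there are graphs with no short cycles in which every independent set contains an arbitrarily small fraction of the vertices. Such graphs have a component with arbitrarily large $\chi_f$. So for every $c>0$, collapse is forced on some networks that look like trees out to any prescribed distance. Yet on every tree the highest effort can persist if $c\le1/2$.

### *Discrete choice*

Proposition 4 also applies to indivisible actions when players learn across a family of similar games, as in Steiner and Stewart (2008) and Beggs (2009). Suppose that participating gives player $i$ the gain $d_i(J)-\theta$, where $J$ is the set of other participants and $d_i$ is nondecreasing with values in $(0,1)$. The cost $\theta$ is public and uniform on $[-1,2]$. Each player chooses a cutoff $x_i$ and participates when $\theta\le x_i$. Up to a positive factor,
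$$v_i(x)=d_i(\{k:x_k>x_i\})-x_i,$$
so (C) and (T) hold.

For $\theta\in(0,1]$, the set $\{i:\bar a_i\ge\theta\}$ is the largest set $J$ that admits a random ordering with
$$E\,d_i(\text{predecessors of }i)\ge\theta\quad\text{for all }i\in J.$$
Indeed, if $J$ admits such an ordering, then by (12) the profile equal to $\theta$ on $J$ and 0 elsewhere is a subequilibrium. Conversely, take the random ranking that makes $\bar a$ a subequilibrium, and restrict it to $\{i:\bar a_i\ge\theta\}$, highest first. This is the sequential obedience condition that Morris, Oyama, and Takahashi (2023) use to characterize global-game selections. Here it bounds every regular process of learning cutoffs, with complete information about payoffs.

### *Bargaining*

Crawford suggested extending his analysis to players with opposed interests who divide a dollar. Let
$$u_i(x)=b_i(x_i)\,p(x),\qquad p(x)=\exp\Big(-K\big(\textstyle\sum_kx_k-1\big)^+\Big).$$
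Here $p$ is the probability of agreement. Each $b_i$ is $C^2$ and concave, with $b_i'>0$ and $b_i(0)=0$. Every division of the dollar at which $b_i'<Kb_i$ for all $i$ is a strict equilibrium, and as $K\to\infty$ the payoffs approach those of Nash's demand game.

Let $z$ be the Nash bargaining solution, which maximizes $\prod_ib_i(z_i)$ subject to $\sum_iz_i=1$. Let $\kappa$ be the common value of the ratios $b_i'(z_i)/b_i(z_i)$.

PROPOSITION 7: *If $K>\kappa$, then $\mu_T$ converges almost surely to the point mass at $z$ in every regular process.*

PROOF: Every $w\in D(a)$ has the form $w_i=p(a)[b_i'(a_i)-\lambda b_i(a_i)]$, with one $\lambda\in[0,K]$ common to all players. Moreover, $\lambda=0$ if $\sum_ia_i<1$ and $\lambda=K$ if $\sum_ia_i>1$.

Choose $\eta\in(0,\min_iz_i)$ such that $b_i'>Kb_i$ on $[0,\eta]$ for all $i$. Then $w_i>0$ whenever $a_i\le\eta$. The inward function $((\eta-s)^+)^2$ shows that a balanced measure gives no mass to $\{a_i<\eta\}$.

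Now take inward functions with $\varphi_i(s)=(z_i-s)/b_i(s)$ on $[\eta,1]$. For $a\in[\eta,1]^n$,
$$\frac{\sum_i\varphi_i(a_i)w_i}{p(a)}=\sum_i(z_i-a_i)\Big(\frac{b_i'(a_i)}{b_i(a_i)}-\kappa\Big)+\Big(1-\sum_ia_i\Big)(\kappa-\lambda).$$
The last term is nonnegative. The first sum is positive unless $a=z$, because each $b_i'/b_i$ is strictly decreasing. Every balanced measure is therefore concentrated on $a=z$, and Proposition 3(a) applies. *Q.E.D.*

The division does not depend on which bargainer is noisier or learns faster. This contrasts with Young (1993), where bargaining power depends on the sizes of the bargainers' samples.

## 7. CONCLUSION

For regular processes, the results separate what the game determines from what depends on the details of learning. In the supermodular games of Section 5, the game determines the bounds $\underline a$ and $\bar a$, and no tighter bounds are valid. Where they coincide, history and behavioral parameters are irrelevant in the long run. Where they differ, an empirical approach like Crawford's is needed.

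Three limitations suggest further work. First, the conclusions concern weighted time averages, and the constants in Proposition 2 are not explicit. Convergence of play itself would require more structure.

Second, when dispersion vanishes, (R) measures regret on a finer scale than the usual requirement that average regret tend to zero. I have not shown that it holds for fictitious play. It need not hold for Crawford's linear rules, which do not respond to the cost of effort.

Finally, (U) requires actions fine enough that ties never occur. Experiments that vary the fineness of the grid and the network of interaction could show whether lock-in gives way to selection as ties become rare, and whether the threshold in Proposition 6 predicts when collapse is unavoidable.
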